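# Stochastic Separated Continuous Conic Programming with Random Switching Times: A Solution Method and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic separated continuous conic programs whose data follow a finite continuous-time Markov chain. Let $\Lambda$ be the expected number of transitions of the uniformized chain, and let $\delta\le 1/2$ be the accuracy relative to a bound on the total reward, with $1\le\Lambda\le1/\delta$. Put $L=\log_2(1/\delta)$ and $\kappa=\Lambda+L/\log_2(2+L/\Lambda)$. Under boundedness and recourse assumptions, we obtain an exactly feasible $\delta$-optimal policy from one ordinary conic program. It has $(\Delta/\delta)^{O(\kappa)}$ blocks of the original dimension, where $\Delta$ is the largest number of successors of a mode. Under the Exponential Time Hypothesis, no deterministic algorithm for the optimal value that is polynomial in the input size can improve the order of this exponent. The lower bound holds for linear problems in which a single capacity alternates between 0 and 1, with integer $\Lambda$ either fixed or growing regularly up to a small power of $1/\delta$.

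## 1. Introduction

Separated continuous programs describe the control of fluid networks over a finite horizon. Wang [1] introduced a stochastic version, *stochastic separated continuous conic programming* (SSCCP), in which the data change at a time $T_1$ known in advance. For two scenarios, and under suitable conditions, [1] solves it to accuracy $\delta$ through a conic program of size $O(1/\delta)$.

The motivating application is a machine breakdown. But the time of a breakdown is not known in advance, and a repaired machine can fail again. In this paper we determine the cost of solving the problem when the switching times themselves are random.

Let a Poisson clock tick at rate $\lambda$. At each tick the *mode* $\xi(t)$, which starts at $i_0$ and takes finitely many values, moves according to a stochastic matrix $\Pi$. Every finite continuous-time Markov chain can be represented in this way. We consider the *Markov-modulated separated continuous conic program*

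$$
\begin{aligned}
\text{(MSCCP)}\quad \sup\quad & \mathbf E\int_0^T\Big[\big(\gamma_{\xi(t)}+(T-t)c_{\xi(t)}\big)'u(t)+d_{\xi(t)}'x(t)\Big]dt\\
\text{s.t.}\quad & z(t)=\alpha+\int_0^t\big(a_{\xi(s)}-Gu(s)\big)\,ds,\\
& z(t)-Fx(t)\in\mathcal K_{1,\xi(t)},\qquad b_{\xi(t)}-Hu(t)\in\mathcal K_{2,\xi(t)},\\
& u(t)\in\mathcal K_{3,\xi(t)},\qquad x(t)\in\mathcal K_{4,\xi(t)},\qquad t\in[0,T].
\end{aligned}\tag{1}
$$

The $\mathcal K_{l,i}$ are closed convex cones. Decisions at time $t$ may depend on the ticks and modes observed up to time $t$, and the constraints must hold almost surely.

Let $\Lambda=\lambda T$, and let $\Delta$ be the largest number of positive entries in a row of $\Pi$. *Accuracy $\delta$* means additive error at most $\delta MT$, where $M$ bounds each of the two reward rates in (1). Logarithms are to base 2. Put

$$
L=\log\frac1\delta,\qquad \kappa=\Lambda+\frac{L}{\log(2+L/\Lambda)}.\tag{2}
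$$

Roughly speaking, $\kappa$ is the number of ticks that is exceeded with probability $\delta$. Our main results identify it as the exponent in the complexity of (1).

(i) *A solution method (Theorem 4).* Assume the recourse and boundedness conditions of Section 3.1, with $\delta\le1/2$ and $1\le\Lambda\le1/\delta$. Then one conic program with $(\Delta/\delta)^{O(\kappa)}$ blocks yields an exactly feasible policy of accuracy $\delta$. No strict feasibility or Lipschitz condition is needed, and the constants depend on neither the dimension nor the cones. For a linear instance of bit size $|I|$, the running time is $|I|^{O(1)}(\Delta/\delta)^{O(\kappa)}$.

(ii) *A matching lower bound (Theorem 11).* Under the Exponential Time Hypothesis (ETH), there is $c>0$ such that no deterministic algorithm computes the value to accuracy $\delta$ in time $|I|^{O(1)}\delta^{-c\kappa}$. This holds for linear instances with two modes that differ in one entry of $b$. The integer $\Lambda$ may be constant, or may grow regularly up to $\delta^{-c}$.

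For linear problems with one unreliable machine and a fixed integer $\Lambda$, the dependence on the accuracy is therefore, under ETH,

$$
\exp\Big(\Theta\Big(\frac{\log^2(1/\delta)}{\log\log(1/\delta)}\Big)\Big).\tag{3}
$$

These problems have no curse of dimensionality, and yet they have no fully polynomial approximation scheme.

Section 2 reviews related work and gives an example. Section 3 constructs the discretization, and Section 4 proves (i). Section 5 constructs the hard instances, and Section 6 proves (ii). Section 7 concludes.

## 2. Literature Review

Discretizations of deterministic separated continuous linear programs were developed by Pullan [2] and by Fleischer and Sethuraman [3]. Wang, Zhang, and Yao [4] treated general cones, and [1] carried their method over to a fixed stage time.

Flow control with Markovian breakdowns goes back to Kimemia and Gershwin [5]. Akella and Kumar [6] solved the case of one machine and one product. General numerical methods place a grid on the state space [7], at a cost exponential in the dimension.

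The closest algorithmic work is that of Haurie and Moresino [8]. They discretize time, write the result as a stochastic program on an event tree, and prove convergence for sampled trees. Kuhn [9] gives convergent bounds for continuous-time stochastic programs by aggregating stages. We also use an event tree. What we add is exact feasibility together with an error bound independent of the cones. Our two constructions are relatives of the classical Jensen and Edmundson–Madansky bounds [10].

Aurzada et al. [11] showed that (3) is the number of paths needed to quantize an alternating Poisson process. This suggests the size of the tree, but it does not give a computational lower bound. For example, the expected reward of a fixed policy can be estimated from $O(\delta^{-2})$ sample paths.

Two-stage stochastic linear programming is #P-hard at high precision [12, 13], and the control of discrete queueing networks is EXP-complete [14]. These results do not exclude a method for (1) that is polynomial in $1/\delta$. Such methods exist for certain dynamic programs with scalar state [15] and for nested expectations of fixed depth [16].

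Our lower bound uses the sum-check protocol of Lund et al. [17], with a large summation set as in [18]. The use of interactive proofs to show hardness of stochastic optimization follows [19, 20]. Subexponential reductions that give tight quasi-polynomial bounds under ETH appear in [21]. The task here is to run the protocol inside a linear control problem with constant matrices, using only the uptime of one machine as randomness, and to lose only a constant factor in the exponent.

### 2.1. A Motivating Example

Consider the two-machine network of [1, Section 2.1]. Its state $z(t)\ge0$ lists the contents of three buffers. The external inflows are nonnegative, and the cost is the squared distance of $z(t)$ from a target.

Suppose that machine 1 fails and is repaired after exponential times, so that the first entry of $b$ depends on the mode. Represent the cost by an epigraph variable, capped above the largest reachable cost. This gives an instance of (1) with a second-order cone. Stopping both machines always keeps the buffers nonnegative, so the assumptions below hold with $\bar u_i=0$.

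## 3. The Discretization

### 3.1. Assumptions

Define

$$
\begin{aligned}
U_i&=\{u\in\mathcal K_{3,i}: b_i-Hu\in\mathcal K_{2,i}\},\qquad X_i(z)=\{x\in\mathcal K_{4,i}: z-Fx\in\mathcal K_{1,i}\},\\
Z&=\Big\{\alpha+\sum_i t_i(a_i-Gu_i): u_i\in U_i,\ t_i\ge0,\ \sum_i t_i\le T\Big\},\\
Z_i&=\{z\in Z: X_i(z)\ne\emptyset\}.
\end{aligned}
$$

These sets are convex, and the graph of $X_i$ is closed and convex. If $u(t)\in U_{\xi(t)}$ throughout, then $z(t)\in Z$. We assume the following.

**(A1) Recourse.** We have $\alpha\in Z_{i_0}$, and $Z_i\subseteq Z_{i'}$ whenever $\Pi_{ii'}>0$. For each mode an *idle control* $\bar u_i\in U_i$ is given with this property: if $z\in Z_i$, $s\ge0$, and $z+s(a_i-G\bar u_i)\in Z$, then this point lies in $Z_i$.

**(A2) Boundedness.** The sets $U_i$ and $\bigcup_{z\in Z_i}X_i(z)$ are bounded. A number $M>0$ is given such that, on these sets, $|(\gamma_i+(T-t)c_i)'u|\le M$ for $t\in[0,T]$ and $|d_i'x|\le M$.

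By (A1), a feasible trajectory can always be completed by idling. Whenever we leave $x$ unspecified, we take the point of least norm in $X_i(z)$, which is a Borel function of $z$.

*Notation and Conventions*

(i) A *history* with $j$ ticks is a pair $(\iota,y)$. Here $\iota=(i_0,\dots,i_j)$ is a mode sequence of probability $\Pi(\iota)>0$. The vector $y=(y_0,\dots,y_j)\ge0$ lists the $j$ completed holding times and the time since the last tick. The current time is $|y|=\sum_l y_l\le T$.

(ii) A policy is a pair of bounded Borel functions $u(\iota,y)$, $x(\iota,y)$. It determines a state $z(\iota,y)$.

(iii) Let $\mu$ be the measure on histories with density $\Pi(\iota)\lambda^je^{-\lambda|y|}$. The expected time integral of a function of the current history equals its $\mu$-integral. In particular, $\mu$ has mass $T$.

(iv) For positive integers $m$ and $k$, put

$$
h=\frac Tm,\qquad \theta=2(k+1)h,\qquad \zeta=\frac{(1+\Lambda)\theta}{T},\qquad \pi_k=\mathbf P(\mathrm{Poisson}(\Lambda)>k).
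$$

### 3.2. The Discretized Program

A *node* is a pair $\nu=(\iota,n)$ with $j\le k$, $n\in\{1,2,\dots\}^{j+1}$, and $|n|\le m$. There are at most $(k+1)\Delta^km^{k+1}$ nodes. The time and weight of a node are

$$
t_\nu=|n|h,\qquad w_\nu=\Pi(\iota)\lambda^jh^{j+1}e^{-\lambda t_\nu}.
$$

If $n_j>1$, the parent $\nu^-$ is obtained by decreasing $n_j$ by one. If $n_j=1$, it is obtained by deleting the last entries of $\iota$ and $n$. The empty pair has state $\hat z=\alpha$. Writing $i=i_j$ for the mode of $\nu$, we define

$$
\begin{aligned}
(\mathrm{SCP}(m,k))\quad\max\quad&\sum_\nu w_\nu\big[(\gamma_i+(T-t_\nu)c_i)'\hat u_\nu+d_i'\hat x_\nu\big]\\
\text{s.t.}\quad&\hat z_\nu=\hat z_{\nu^-}+h(a_i-G\hat u_\nu),\qquad \hat u_\nu\in U_i,\qquad \hat x_\nu\in X_i(\hat z_\nu).
\end{aligned}\tag{4}
$$

This is an ordinary conic program with one block per node. Every feasible solution has $\hat z_\nu\in Z_i$.

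To pass between (1) and (4), we use four families of functions of $s\ge0$, indexed by integers $n\ge1$. With $\upsilon$ uniform on $[-\frac12,\frac12]$, let

$$
\begin{aligned}
\psi^{\rm hat}_n(s)&=(1-|s/h-n|)^+,\\
\psi^{\rm step}_n(s)&=\mathbf 1\{n-1\le s/h<n\},\\
\psi^{\rm box}_n(s)&=\mathbf 1\{n-\tfrac12\le s/h<n+\tfrac12\},\\
\psi^{\rm shift}_n(s)&=\begin{cases}\mathbf P(s/h<1+\upsilon),&n=1,\\ \mathbf P(n-1+\upsilon\le s/h<n+\upsilon),&n\ge2.\end{cases}
\end{aligned}
$$

A *kernel* $\psi_n(y)$, where $n$ is now a multi-index, is a product that uses one of these families in each coordinate. Checking one coordinate at a time gives

$$
\begin{gathered}
\int\psi_n(y)\,dy=h^{j+1},\qquad \psi_n(y)>0\ \Rightarrow\ \|y-hn\|_\infty\le2h,\\
\sum_n\psi_n(y)\le1,\quad\text{with equality if }\min_l y_l\ge h.
\end{gathered}\tag{5}
$$

In particular, $\big||y|-t_\nu\big|\le\theta$ wherever $\psi_n(y)>0$.

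We call a feasible policy and a feasible solution of (4) *matched* if each of the pairs $(v,\hat v)=(u,\hat u)$ and $(x,\hat x)$ satisfies one of the following relations for some kernel:

$$
v(\iota,y)=\sum_n\psi_n(y)\hat v_{\iota,n}\quad\text{whenever } j\le k,\ \min_l y_l\ge h,\ |y|\le T-\theta,\tag{6}
$$

$$
\hat v_{\iota,n}=h^{-j-1}\int\psi_n(y)v(\iota,y)\,dy\quad\text{whenever } t_\nu\le T-\theta.\tag{7}
$$

**Lemma 1.** *Every feasible solution of (4) is matched with a feasible policy.*

*Proof.* As long as $j\le k$, $y_0,\dots,y_{j-1}\ge h$, and $|y|\le T-\theta$, use the control

$$
u(\iota,y)=\sum_n\Big(\prod_{l<j}\psi^{\rm hat}_{n_l}(y_l)\Big)\psi^{\rm step}_{n_j}(y_j)\,\hat u_{\iota,n}.\tag{8}
$$

Once one of these conditions fails, idle until time $T$. Every index with positive weight in (8) is a node, and the weights sum to one. Hence $u(\iota,y)\in U_{i_j}$.

We claim that, while (8) is in use,

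$$
z(\iota,y)=\sum_n\Big(\prod_{l\le j}\psi^{\rm hat}_{n_l}(y_l)\Big)\hat z_{\iota,n}.\tag{9}
$$

Here we also allow $n_j=0$, with the same formula for the hat function. The corresponding $\hat z$ is the state of the parent of the node with $n_j=1$.

We prove (9) by induction on $j$. At $y_j=0$ it is the initial condition if $j=0$. Otherwise it is the induction hypothesis at the last tick, because $y_{j-1}\ge h$. By (4), the derivative of the right side in $y_j$ is $a_{i_j}-Gu(\iota,y)$ almost everywhere. This proves the claim.

By (A1), all the states on the right of (9) lie in $Z_{i_j}$. Hence so does $z(\iota,y)$. When $y_j\ge h$, the terms with $n_j=0$ vanish, and we let $x(\iota,y)$ be the same convex combination of the $\hat x_{\iota,n}$. It is feasible because the graph of $X_{i_j}$ is convex. Both pairs satisfy (6). □

**Lemma 2.** *Every feasible policy is matched with a feasible solution of (4).*

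*Proof.* The density of $\mu$ is positive, so the constraints hold at Lebesgue-almost every history. For $t_\nu\le T-\theta$, define $\hat z_\nu$ and $\hat x_\nu$ by (7), with box functions in all coordinates. Define $\hat u_\nu$ by (7), with box functions in the first $j$ coordinates and the shift function in the last. Averaging preserves membership in a closed convex set, so $\hat u_\nu\in U_{i_j}$ and $\hat x_\nu\in X_{i_j}(\hat z_\nu)$.

The difference $\hat z_\nu-\hat z_{\nu^-}$ is the average, over the first $j$ boxes and over $\upsilon$, of

$$
\int_{s_0}^{(n_j+\upsilon)h}\big(a_{i_j}-Gu(\iota,y_0,\dots,y_{j-1},s)\big)\,ds.
$$

Here $s_0=0$ if $n_j=1$, and $s_0=(n_j-1+\upsilon)h$ otherwise. By Fubini's theorem, this average equals $h(a_{i_j}-G\hat u_\nu)$. At the remaining nodes use the idle control, which is feasible by (A1). □

## 4. The Approximation Algorithm

**Lemma 3.** *If $\zeta\le1/2$, the objective values of a matched pair differ by at most $(4\pi_k+34\zeta)MT$. Consequently, so do the optimal values of (1) and (4).*

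*Proof.* Call a node *inner* if all $n_l\ge3$ and $t_\nu\le T-2\theta$. Fix one of the two pairs $(v,\hat v)$ and its kernel. Let $\chi(\iota,y)$ be the sum of $\psi_n(y)$ over the inner nodes $(\iota,n)$.

*Step 1: the mass outside the inner nodes.* By (5), $\chi=1$ if $j\le k$, all $y_l\ge5h$, and $|y|\le T-3\theta$. The other histories fall into four classes:

- those with $j>k$, of mass at most $T\pi_k$;
- those with $|y|>T-3\theta$, of mass at most $3\theta$;
- those with $j\le k$ and a completed holding time below $5h$, of mass at most $5k\lambda hT$;
- those with $j\le k$ and $y_j<5h$, of mass at most $5(k+1)h$.

Therefore

$$
\int(1-\chi)\,d\mu\le(\pi_k+6\zeta)T.\tag{10}
$$

The weight $w_\nu$ is at most the $\mu$-mass of the cube $\prod_l((n_l-1)h,n_lh]$. These cubes are disjoint, so $\sum_\nu w_\nu\le T$. For an inner node, (5) gives $w_\nu\ge e^{-\lambda\theta}\int\psi_n\,d\mu$. Since $\lambda\theta\le\zeta$, it follows from (10) that

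$$
\sum_{\nu\text{ not inner}}w_\nu\le(\pi_k+7\zeta)T.\tag{11}
$$

*Step 2: comparison on the inner nodes.* Let $r(t)$ be the reward vector of $v$ in mode $i=i_j$, namely $\gamma_i+(T-t)c_i$ or $d_i$. Put $f_\iota(t,v)=\Pi(\iota)\lambda^je^{-\lambda t}r(t)'v$. Assumption (A2) gives $|c_i'u|\le2M/T$ on $U_i$. Differentiating in $t$, we obtain, for feasible $v$ and $t,t'\in[0,T]$ with $|t-t'|\le\theta$,

$$
|f_\iota(t',v)-f_\iota(t,v)|\le4\zeta M\,\Pi(\iota)\lambda^je^{-\lambda t}.\tag{12}
$$

Let $v_\nu(y)=\hat v_\nu$ in case (6), and $v_\nu(y)=v(\iota,y)$ in case (7). Define

$$
J_1=\sum_{\nu\text{ inner}}\int\psi_n(y)f_\iota(|y|,v_\nu(y))\,dy,\qquad
J_2=\sum_{\nu\text{ inner}}\int\psi_n(y)f_\iota(t_\nu,v_\nu(y))\,dy.
$$

By (12), $|J_1-J_2|\le4\zeta MT$. In both cases, $J_2$ is exactly the contribution of $\hat v$ at the inner nodes to the objective of (4).

In both cases, $J_1$ also differs from the contribution of $v$ to the objective of (1) by at most $M\int(1-\chi)\,d\mu$. This is immediate in case (7). In case (6), that relation applies wherever $\chi>0$, and the terms omitted from it have total weight $1-\chi$. Where $\chi=0$, we use $|r'v|\le M$.

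Adding these estimates and using (10) and (11) gives $(2\pi_k+17\zeta)MT$ for each of the two pairs. The statement about optimal values follows from Lemmas 1 and 2. □

The algorithm chooses

$$
k=\lceil10\kappa\rceil,\qquad m=\big\lceil544(k+1)(1+\Lambda)/\delta\big\rceil,\tag{13}
$$

solves (4) to within $\delta MT/4$, and applies the policy of Lemma 1.

**Theorem 4.** *Assume (A1), (A2), $0<\delta\le1/2$, and $1\le\Lambda\le1/\delta$. With the choice (13), program (4) has $(\Delta/\delta)^{O(\kappa)}$ blocks, where the implied constant is absolute. Any feasible solution within $\delta MT/4$ of its optimum gives the value of MSCCP to within $\delta MT$, and gives a feasible policy within $\delta MT$ of optimal.*

*If the data are rational and the cones are given by linear inequalities, such a solution can be computed in time $|I|^{O(1)}(\Delta/\delta)^{O(\kappa)}$.*

*Proof.* Put $s=L/\Lambda$. Since $1\le\log(2+s)\le\frac32\sqrt{2+s}$,

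$$
\frac\kappa\Lambda\ge\frac{1+s}{\log(2+s)}\ge\frac{\sqrt{2+s}}3.
$$

Hence

$$
\pi_k\le(e\Lambda/k)^k\le(2+s)^{-k/2}\le\delta^5\le\delta/16.
$$

The choice of $m$ gives $34\zeta\le\delta/8$. The error in Lemma 3 is therefore at most $3\delta MT/8$. We incur it once in comparing the optimal values and once in constructing the policy. Together with the optimization error, the loss is at most $\delta MT$.

Since $\kappa\le\Lambda+L\le2/\delta$, we have $m=\delta^{-O(1)}$. This gives the number of blocks.

In the linear case, replace the $w_\nu$ by rationals with total error at most $\delta T/16$. Every feasible objective value changes by at most $\delta MT/8$. It remains to solve the resulting linear program by a polynomial-time method. □

## 5. A Family of Hard Instances

A *one-machine instance* is a rational instance of (1) that satisfies (A1) and (A2) and has the following form. All cones are nonnegative orthants. The mode starts at 1 and alternates between 1 and 0 at every tick. One entry of $b$ equals the mode, and no other datum depends on it. Thus $\Delta=1$.

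We encode a counting problem in such an instance. First we express a verification procedure as a flow network. Then we obtain its random challenges from the uptime of the machine. Finally we design rewards that make the controller commit to its answers before it sees the challenges. Symbols introduced in Sections 3.2 and 4, as well as $h$ and $k$, are now free for reuse.

Fix a formula in conjunctive normal form with $N$ variables, at most three literals per clause, and at most three occurrences of each variable. Fix a prime $q\in[N^2,2N^2]$ and positive integers $\Lambda$, $k\le N$, and $K\ge\max\{k,\Lambda\}$. Throughout, $N$ exceeds an absolute constant.

### 5.1. The Verification Network

Put

$$
\sigma=\Big\lceil\frac{\log N}4\Big\rceil,\qquad \ell=\Big\lceil\frac N{\sigma k}\Big\rceil,\qquad R=k\ell,\qquad D=3\sigma2^\sigma,\qquad Q=q^\ell.
$$

For large $N$,

$$
R\le2N,\qquad96RD\le q,\qquad q^D\le2^{N^{1/3}},\qquad Q\le2N^2\,2^{9N/k}.\tag{14}
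$$

Add unused variables so that there are $R$ blocks of $\sigma$ variables. Identify the assignments to one block with a subset $\mathbb A$ of size $2^\sigma$ in the field $\mathbb F=\mathbb F_q$. On $\mathbb A$, each variable of the block agrees with a univariate polynomial of degree less than $2^\sigma$. Substitute these polynomials into

$$
\prod_{\text{clauses}}\Big(1-\prod_{\text{literals in the clause}}(1-\text{literal})\Big).
$$

This gives a polynomial $\Phi$ in $R$ variables, of degree at most $D$ in each. Let $\mathcal S=\sum_{s\in\mathbb A^R}\Phi(s)$. The unused variables contribute a power of 2, and $q$ is odd. Thus $\mathcal S=0$ if and only if $q$ divides the number of satisfying assignments.

The following verifier tests the claim $\mathcal S=0$. It can read *marks* $\omega_1,\dots,\omega_K\in\mathbb F^\ell\cup\{*\}$, where $*$ means that no challenge is available.

1. Set $v=0$ and $h=0$. For $j=1,\dots,K$, read $\omega_j$, and skip this $j$ if $\omega_j=*$ or $h=k$. Otherwise start an empty list, perform the following round $\ell$ times, and then increase $h$ by one.
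   - *Choose* a polynomial $g$ of degree at most $D$ with $\sum_{s\in\mathbb A}g(s)=v$.
   - Read $\omega_j$ to obtain its next coordinate $r$. Set $v=g(r)$, append $r$ to the list, and erase $g$.
2. Reject if $h<k$. Otherwise let $(r_1,\dots,r_R)$ denote the concatenation of the first $k$ marks different from $*$. Evaluate $\Phi(r_1,\dots,r_R)$ clause by clause, finding each required coordinate by a fresh scan of the marks. Accept if the result equals $v$.

A read retains only the test result or coordinate requested. Immediately before a choice, the memory consists of $j$, $h$, the list, and $v$.

Form the graph of configurations of this verifier. Its source is the initial configuration, and its sink is acceptance. A read of $\omega_j$ has one outgoing arc, labelled $(j,\omega)$, for each possible answer $\omega$. A choice has one outgoing *choice arc* for each admissible $g$. If contradictory answers make an instruction impossible, the verifier rejects.

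The loop counters make the graph acyclic. Each path contains at most $K+R+3NK\le\Theta:=6KN$ reads. A configuration holds at most one list, one polynomial, and a bounded number of counters and field elements. By (14), the graph can be constructed in time

$$
\big(KN\,2^{N/k}\,2^{N^{1/3}}\big)^{O(1)}.\tag{15}
$$

The choice arcs with the same $j$, $h$, and list form a *group of stage $j$*. A group includes all values of $v$, and contains one arc for each polynomial $g$. Given the marks, a path is *consistent* if all its read arcs have labels of the form $(j,\omega_j)$.

Suppose that at least $k$ marks differ from $*$. The marks then determine the group $\Gamma_i$ used in round $i=1,\dots,R$ by every consistent source–sink path. Define

$$
g_i^*(\cdot)=\sum_{s\in\mathbb A^{R-i}}\Phi(r_1,\dots,r_{i-1},\cdot,s).
$$

Call an arc of $\Gamma_i$ *lucky* if its polynomial satisfies $g\ne g_i^*$ and $g(r_i)=g_i^*(r_i)$.

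**Lemma 5.** *If fewer than $k$ marks differ from $*$, there is no consistent source–sink path. Otherwise:*

*(a) if $\mathcal S=0$, the choices $g_1^*,\dots,g_R^*$ give such a path;*

*(b) if $\mathcal S\ne0$, every such path contains a lucky arc.*

*Proof.* The first assertion follows from the rejection rule. For the others, note that

$$
\sum_{s\in\mathbb A}g_1^*(s)=\mathcal S,\qquad\sum_{s\in\mathbb A}g_{i+1}^*(s)=g_i^*(r_i),\qquad g_R^*(r_R)=\Phi(r_1,\dots,r_R).
$$

These identities prove (a).

In case (b), the first polynomial chosen differs from $g_1^*$, because its sum is zero. If the $i$th differs from $g_i^*$ and is not lucky, the new value of $v$ differs from $g_i^*(r_i)$. The next polynomial must then differ from $g_{i+1}^*$. Without a lucky arc, the final test therefore fails. □

### 5.2. Marks from the Uptime of the Machine

Let $T=2K+1$ and $\lambda=\Lambda/T\le1$. Let $\mathcal F_t$ be the information available at time $t$. Define

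$$
O_j(t)=\int_{[2j-1,2j]\cap[0,t]}\xi(s)\,ds,\qquad O_j=O_j(T),\qquad j=1,\dots,K.
$$

Partition $[0,1]$ into $Q+2$ intervals of equal length, called cells. Give the two outer cells the mark $*$, and label the others bijectively by $\mathbb F^\ell$. Let $\omega_j$ be the mark of $O_j$. Put

$$
A_j=\mathbf 1\{\omega_j\ne*\},\qquad \mathcal E=\Big\{\sum_jA_j\ge k\Big\},\qquad p=\mathbf P(\mathcal E).
$$

**Lemma 6.** *Given $\mathcal F_{2j-1}$, the law of $O_j$ has density at most $\lambda$ on $(0,1)$. The $A_j$ are independent and identically distributed, with $\mathbf P(A_j=1)\ge\lambda/6$. Given $\mathcal F_{2j-1}$ and $(A_1,\dots,A_K)$, on the event $A_j=1$, each value of $\omega_j$ has probability at most $6/Q$.*

*Proof.* If there is no tick in $[2j-1,2j]$, then $O_j\in\{0,1\}$. Given $n\ge1$ ticks, $O_j$ is the sum of $n'$ of the $n+1$ uniform spacings, for some $1\le n'\le n$. Its density at $w$ is

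$$
n\binom{n-1}{n'-1}w^{n'-1}(1-w)^{n-n'}\le n.
$$

Averaging over $n$ proves the first claim.

Changing $\xi(2j-1)$ replaces $O_j$ by $1-O_j$. Hence $A_j$ is almost surely a function of the ticks in its own window, and the $A_j$ are independent and identically distributed. With exactly one tick, $O_j$ is uniform. Thus

$$
\mathbf P(A_j=1)\ge\lambda e^{-\lambda}Q/(Q+2)\ge\lambda/6.
$$

The earlier indicators are $\mathcal F_{2j-1}$-measurable, and the later ones are independent of $\mathcal F_{2j}$. The conditional probability in the last claim is therefore at most $(\lambda/Q)/(\lambda/6)$. □

The event $\mathcal E$ may be rare, so the error of the verifier must be bounded relative to $p$.

**Lemma 7.** *Let $\bar Y_e\ge0$ be random weights on the choice arcs, with sum at most one in each group. Suppose that the weights of stage $j$ are $\mathcal F_{2j-1}$-measurable. Then*

$$
\mathbf E\Big[\mathbf 1_{\mathcal E}\sum_{e\text{ lucky}}\bar Y_e\Big]\le\frac p{16}.
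$$

*Proof.* Condition on a value of $(A_1,\dots,A_K)$ for which $\mathcal E$ holds. Fix a round $i$, let $j$ be its stage, and condition also on $\mathcal F_{2j-1}$. The earlier marks and all weights of stage $j$ are now fixed.

Suppose first that $\omega_j$ were uniform on $\mathbb F^\ell$. Its coordinates preceding $r_i$ would fix $\Gamma_i$ and $g_i^*$, and would leave $r_i$ uniform. Two distinct polynomials of degree at most $D$ agree at no more than $D$ points. The expected lucky weight in round $i$ would thus be at most $D/q$.

By Lemma 6, the actual expectation is at most $6D/q$. Summing over the rounds and using (14) proves the claim. □

### 5.3. The Control Problem

Let $p_0\le p$ be a power of $1/2$, and set

$$
\eta=\frac{p_0}{16K(Q+2)},\qquad B=\frac{4KT\Theta}{\eta p_0},\qquad\beta=\frac{\eta^2p_0}{400\,\Theta K^2T^2},\qquad\rho=\frac{\beta\eta^2}\Theta.\tag{16}
$$

Let $\mathcal W=\{0,1/B,\dots,1\}$. Let $\mathcal W(\omega)$ consist of those $w\in\mathcal W$ for which every point of $[0,1]$ within distance $\eta$ of $w$ has mark $\omega$. These sets are disjoint.

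The states are clocks $\tau_1,\dots,\tau_T$, a capacity $Y_e$ for each choice arc, and uptime records $W_1,\dots,W_K$. All start at zero. The controls are their rates of increase, which are nonnegative and satisfy

$$
\begin{gathered}
\sum_i\dot\tau_i\le1,\qquad\sum_{e\in\Gamma}\dot Y_e\le\dot\tau_{2j-1}\quad\text{for each group $\Gamma$ of stage }j,\\
\dot W_j\le\dot\tau_{2j},\qquad\sum_j\dot W_j\le\xi(t).
\end{gathered}\tag{17}
$$

At each time, the instantaneous variables are weights $x_{j,w}\ge0$, for $w\in\mathcal W$, and a nonnegative source–sink flow $(f_e)$ of value $\varphi$ in the verification network. We require

$$
\begin{gathered}
\tau_i\le1,\qquad\sum_wx_{j,w}=1,\qquad\sum_ww\,x_{j,w}=W_j,\qquad\varphi\le\tau_T,\\
f_e\le Y_e\quad\text{on choice arcs},\qquad\sum_{e\text{ labelled }(j,\omega)}f_e\le\Theta\sum_{w\in\mathcal W(\omega)}x_{j,w}.
\end{gathered}\tag{18}
$$

The reward rate is

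$$
\sum_{i=1}^T(\tau_1+\dots+\tau_i)+\beta\sum_{j,w}(3w-w^2)x_{j,w}+\rho\varphi.\tag{19}
$$

The first term encourages the clocks to run in order. The second encourages $x_{j,\cdot}$ to concentrate at the true uptime. The third pays for acceptance by the verifier.

All constraints are linear, and only the last one in (17) is random. To obtain the form (1), write equalities as pairs of inequalities and include copies of the clocks among the instantaneous variables. Zero rates freeze the state, so (A1) holds. All controls and instantaneous variables lie in $[0,1]$, and (A2) holds with $M=2T^2$. We have thus defined a one-machine instance.

Denote its value by $J^*$, and define the reference value

$$
J_0=\mathbf E\int_0^T\Big[\sum_{i=1}^T\min\{t,i\}+\beta\sum_j\big(3O_j(t)-O_j(t)^2\big)\Big]dt.\tag{20}
$$

**Lemma 8.** *If $\mathcal S=0$, then $J^*\ge J_0+5\rho p/16$.*

*Proof.* Run clock $i$ at unit rate on $[i-1,i)$, and keep $W_j(t)=O_j(t)$. Place the weights $x_{j,\cdot}$ on the grid points adjacent to $O_j(t)$. The first two terms of (19) then earn at least $J_0-\beta KT/B^2\ge J_0-\rho p/16$.

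At time $2j-2$ the marks $\omega_1,\dots,\omega_{j-1}$ are known. Suppose that $h<k$ of them differ from $*$. For each group of stage $j$ with this $h$, the earlier marks and the list of the group determine the corresponding polynomial $g_i^*$. Raise the capacity of its arc at unit rate during $[2j-2,2j-1)$. Constraint (17) allows this in all these groups simultaneously. On $\mathcal E$, every choice arc of the path in Lemma 5(a) then has capacity one by time $2K$.

By Lemma 6, the probability that some $O_j$ lies within $2\eta$ of a boundary between two cells is at most $4K(Q+1)\eta\le p/4$. The atoms at 0 and 1 do not contribute, since $2\eta<1/(Q+2)$. Outside this event, $x_{j,\cdot}$ is supported on $\mathcal W(\omega_j)$ for $t\ge2K$, because $1/B\le\eta$.

With probability at least $3p/4$, we can therefore send the flow $\varphi(t)=t-2K$ along that path during $[2K,T]$. This adds at least $3\rho p/8$ to the expected reward. □

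**Lemma 9.** *If $\mathcal S\ne0$, then $J^*\le J_0+2\rho p/16$.*

*Proof.* Fix a feasible policy. We estimate the three terms of (19) along each sample path.

*Step 1: the clocks.* Put

$$
e_i(t)=\min\{t,i\}-(\tau_1+\dots+\tau_i)(t),\qquad\varepsilon=\max_{i,t}e_i(t),
$$

with $e_0=0$. Each $e_i$ is nonnegative, starts at zero, and has derivative at most one. Hence

$$
\int_0^T\sum_ie_i(t)\,dt\ge\varepsilon^2/2.\tag{21}
$$

Moreover, $\tau_i(t)$ differs from $\min\{t,i\}-\min\{t,i-1\}$ by $e_{i-1}(t)-e_i(t)$. Thus $\tau_i(i-1)\le\varepsilon$ and $\tau_i(i)\ge1-\varepsilon$. So clock $i$ gains at most $\varepsilon$ before time $i-1$, and at most $\varepsilon$ after time $i$.

*Step 2: the records.* Step 1 and (17) give $W_j(t)\le O_j(t)+2\varepsilon$. Let

$$
V_j(t)=\sum_wx_{j,w}(t)\,(w-O_j(t))^2.
$$

Expanding $3w-w^2$ about $O_j(t)$, and using $1\le3-2O_j(t)\le3$, we get

$$
\begin{aligned}
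\sum_w(3w-w^2)x_{j,w}(t)&=3O_j(t)-O_j(t)^2+(3-2O_j(t))(W_j(t)-O_j(t))-V_j(t)\\
&\le3O_j(t)-O_j(t)^2+6\varepsilon-V_j(t).
\end{aligned}\tag{22}
$$

*Step 3: the flow.* For $t\le2K$ we have $\varphi(t)\le\tau_T(t)\le\varepsilon$.

Now let $t\ge2K$, so that $O_j(t)=O_j$. If $w\in\mathcal W(\omega)$ and $\omega\ne\omega_j$, then $|w-O_j|>\eta$. By (18), the total flow on read arcs with incorrect labels is at most $\Theta\eta^{-2}\sum_jV_j(t)$.

For an arc of stage $j$, put $\bar Y_e=Y_e(2j-1)$. These weights satisfy the hypotheses of Lemma 7. By Step 1 and (17), each group of stage $j$ gains at most $\varepsilon$ in total capacity after time $2j-1$. The lucky arcs lie in $R$ groups. Decomposing the flow into paths and applying Lemma 5, we obtain

$$
\varphi(t)\le\Theta\eta^{-2}\sum_jV_j(t)+\mathbf 1_{\mathcal E}\sum_{e\text{ lucky}}\bar Y_e+R\varepsilon.\tag{23}
$$

*Step 4: the total reward.* Since $\rho\Theta\eta^{-2}=\beta$, the terms $V_j$ in (22) absorb those in (23). By (21)–(23), the total reward exceeds the integral inside the expectation in (20) by at most

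$$
\rho\,\mathbf 1_{\mathcal E}\sum_{e\text{ lucky}}\bar Y_e+\big(6\beta KT+\rho(2K+R)\big)\varepsilon-\frac{\varepsilon^2}2.
$$

We have $\rho(2K+R)\le\rho\Theta\le\beta$. The last two terms are therefore at most

$$
7\beta KT\varepsilon-\varepsilon^2/2\le25\beta^2K^2T^2=\rho p_0/16.
$$

Taking expectations and applying Lemma 7 completes the proof. □

## 6. The Lower Bound

**Proposition 10.** *There is an absolute constant $C\ge1$ with the following property. Let the formula and $q,\Lambda,k,K$ be as in Section 5. Let $p_0$ be a power of $1/2$ with*

$$
p_0\le\mathbf P\big(\mathrm{Binomial}(K,\Lambda/(18K))\ge k\big),\tag{24}
$$

*and put $\Xi=KN2^{N/k}/p_0$. One can decide whether $q$ divides the number of satisfying assignments in time $(\Xi\,2^{N^{1/3}})^C$, using one estimate, of accuracy $\Xi^{-C}$, for the value of a one-machine instance with $\lambda T=\Lambda$.*

*Proof.* Since $\lambda/6\ge\Lambda/(18K)$, Lemma 6 and (24) give $p_0\le p$. Construct the instance of Section 5.3. By (14)–(16), this takes time polynomial in $\Xi\,2^{N^{1/3}}$, and $32T^3/(\rho p_0)$ is bounded by a polynomial in $\Xi$.

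An estimate of accuracy $\rho p_0/(32T^3)$ has absolute error at most $\rho p/16$. By Lemmas 8 and 9, it is at least $J_0+4\rho p/16$ if $\mathcal S=0$, and at most $J_0+3\rho p/16$ otherwise. It suffices to compare it with $J_0+7\rho p/32$, computed to within $\rho p_0/64$.

This threshold is easy to compute. For $s\le s'$,

$$
\mathbf E[\xi(s)\xi(s')]=\tfrac14(1+e^{-2\lambda s})(1+e^{-2\lambda(s'-s)}),
$$

so $J_0$ is an explicit combination of rationals and exponentials. The probability $\mathbf P(A_j=1)$ is a Poisson mixture of integrals of the polynomial densities in Lemma 6, and $p$ is the corresponding binomial tail. Both $J_0$ and $p$ can be evaluated in time polynomial in $\Xi$ and the number of digits required. □

ETH asserts that, for some positive constant $c'$, satisfiability of 3-CNF formulas with $N$ variables cannot be decided deterministically in time $O(2^{c'N})$. We use the following standard consequence of the sparsification lemma [22] and the reduction to bounded occurrences [23]. Under ETH, there is $c_0>0$ such that no deterministic $O(2^{c_0N})$-time algorithm decides satisfiability of formulas with at most three literals per clause and at most three occurrences of each variable.

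**Theorem 11.** *Assume ETH. There is a constant $c>0$ with the following property. Let $\Lambda(L)$, $L=1,2,\dots$, be a nondecreasing sequence of positive integers, computable in time polynomial in $L$. Suppose that $\Lambda(L+1)\le2\Lambda(L)$, and that $\Lambda(L)\le2^{cL}$ for large $L$. Then no deterministic algorithm computes, for all $L$, the value of one-machine instances with $\lambda T=\Lambda(L)$ to accuracy $\delta=2^{-L}$ in time*

$$
|I|^{O(1)}\,\delta^{-c\kappa}.
$$

*If $\Lambda(L)$ is constant, this remains true for instances of size $|I|\le\delta^{-2}$.*

*Proof.* Put $\epsilon=1/(6C)$, $A=24/\epsilon^2$, and $c=\min\{\epsilon,c_0/(8A)\}$. Suppose that such an algorithm exists, and consider a formula with $N$ variables, where $N$ is large.

*Step 1: the accuracy.* Choose the least $L$ for which $\kappa L\ge AN$, where $\Lambda=\Lambda(L)$. The function $\kappa$ in (2) is nondecreasing in both $\Lambda$ and $L$, and is homogeneous of degree one. Increasing $L$ by one therefore multiplies $\kappa L$ by at most four. Hence

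$$
AN\le\kappa L\le4AN.\tag{25}
$$

Both $L$ and $\kappa$ tend to infinity with $N$. By (25), both are $o(N)$.

*Step 2: the number of stages.* Set

$$
k=\max\Big\{\Big\lfloor\frac\Lambda{18}\Big\rfloor,\Big\lfloor\frac{\epsilon(\kappa-\Lambda)}6\Big\rfloor\Big\},\qquad K=\max\{k,\Lambda\},\qquad p_0=2^{-\lceil\epsilon L\rceil}.
$$

We have $k+1>\epsilon\kappa/12$. For large $N$, it follows that

$$
1\le\epsilon\kappa/24\le k\le K\le\kappa\le N.
$$

We check (24). If $k=\lfloor\Lambda/18\rfloor$, then $k$ is the integer part of the binomial mean, so the probability in (24) is at least $1/2$. Otherwise $k\le L$, and

$$
18K/\Lambda\le18\max\{1,L/\Lambda\}\le(2+L/\Lambda)^6.
$$

In this case the probability is at least

$$
\big(\Lambda/(18K)\big)^k\ge2^{-6k\log(2+L/\Lambda)}\ge2^{-\epsilon L}.
$$

*Step 3: the size of the instance.* By (25), $N/k\le24L/(A\epsilon)=\epsilon L$. Since $\kappa\le\Lambda+L\le2^{\epsilon L}+L$, we also have $KN\le\kappa^2L\le2^{3\epsilon L}$ for large $N$. Thus $\Xi\le2^{6\epsilon L}$, and $\Xi^C\le2^L$.

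Accuracy $\delta=2^{-L}$ therefore suffices in Proposition 10. The construction time and the instance size are at most

$$
2^{L+CN^{1/3}}=2^{o(N)}.\tag{26}
$$

If $\Lambda$ is constant, then $N=O(L^2)$, and (26) is at most $\delta^{-2}$ for large $N$.

*Step 4: deciding satisfiability.* For large $N$, the interval $[N^2,2N^2]$ contains $N+1$ primes. Apply Proposition 10 with each of them. A positive integer not exceeding $2^N$ has at most $N$ prime divisors. So the formula is unsatisfiable exactly when all these primes divide the number of its satisfying assignments.

By (25) and (26), the total time is

$$
2^{c\kappa L+o(N)}\le2^{c_0N/2+o(N)}.
$$

This contradicts ETH. □

For fixed $\Lambda$ we have $\kappa=\Theta(L/\log L)$, so Theorems 4 and 11 together give (3). Suppose that $1/\delta$ is written in unary. Under ETH, approximating one-machine instances with a fixed integer $\Lambda$ is then neither solvable in polynomial time nor NP-hard. Indeed, NP-hardness and Theorem 4 would give a quasi-polynomial algorithm for satisfiability.

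## 7. Conclusion and Future Work

We have studied SSCCP with switching times generated by a Markov chain. Under (A1) and (A2), interpolation in the holding times turns one finite conic program into an exactly feasible policy, with an error independent of the dimension and of the cones. For linear problems, in the range of Theorem 11, ETH implies that the exponent $\kappa$ of this method is optimal up to a constant factor. The bound applies to all deterministic algorithms, whether or not they use a scenario tree, and one unreliable machine suffices.

Two questions remain open. Our hard instances are general separated linear programs, and we do not know whether the lower bound persists when $G$ and $H$ must be the routing and capacity matrices of a multiclass queueing network. We also do not know the correct exponent when $\Lambda$ exceeds the range of Theorem 11, where rapid switching may permit averaging.

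## References

[1] X. Wang, "Stochastic separated continuous conic programming: strong duality and a solution method," *Mathematical Problems in Engineering*, vol. 2014, Article ID 896591, 2014.

[2] M. C. Pullan, "An algorithm for a class of continuous linear programs," *SIAM Journal on Control and Optimization*, vol. 31, pp. 1558–1577, 1993.

[3] L. Fleischer and J. Sethuraman, "Efficient algorithms for separated continuous linear programs: the multicommodity flow problem with holding costs and extensions," *Mathematics of Operations Research*, vol. 30, pp. 916–938, 2005.

[4] X. Wang, S. Zhang, and D. D. Yao, "Separated continuous conic programming: strong duality and an approximation algorithm," *SIAM Journal on Control and Optimization*, vol. 48, pp. 2118–2138, 2009.

[5] J. Kimemia and S. B. Gershwin, "An algorithm for the computer control of a flexible manufacturing system," *IIE Transactions*, vol. 15, pp. 353–362, 1983.

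[6] R. Akella and P. R. Kumar, "Optimal control of production rate in a failure prone manufacturing system," *IEEE Transactions on Automatic Control*, vol. 31, pp. 116–126, 1986.

[7] H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd edition, Springer, 2001.

[8] A. Haurie and F. Moresino, "A stochastic programming approach to manufacturing flow control," *IIE Transactions*, vol. 32, pp. 907–919, 2000.

[9] D. Kuhn, "An information-based approximation scheme for stochastic optimization problems in continuous time," *Mathematics of Operations Research*, vol. 34, pp. 428–444, 2009.

[10] J. R. Birge and F. Louveaux, *Introduction to Stochastic Programming*, Springer, 1997.

[11] F. Aurzada, S. Dereich, M. Scheutzow, and C. Vormoor, "High resolution quantization and entropy coding of jump processes," *Journal of Complexity*, vol. 25, pp. 163–187, 2009.

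[12] M. Dyer and L. Stougie, "Computational complexity of stochastic programming problems," *Mathematical Programming*, vol. 106, pp. 423–432, 2006.

[13] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann, "A comment on 'Computational complexity of stochastic programming problems'," *Mathematical Programming*, vol. 159, pp. 557–569, 2016.

[14] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Mathematics of Operations Research*, vol. 24, pp. 293–305, 1999.

[15] N. Halman and G. Nannicini, "Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states," arXiv:1811.11680, 2018.

[16] B. Şen, Y. Hu, and D. Kuhn, "Multistage conditional compositional optimization," arXiv:2604.14075, 2026.

[17] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *Journal of the ACM*, vol. 39, pp. 859–868, 1992.

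[18] L. Babai, L. Fortnow, L. A. Levin, and M. Szegedy, "Checking computations in polylogarithmic time," in *Proceedings of the 23rd ACM Symposium on Theory of Computing*, 1991.

[19] C. H. Papadimitriou, "Games against nature," *Journal of Computer and System Sciences*, vol. 31, pp. 288–301, 1985.

[20] A. Condon, J. Feigenbaum, C. Lund, and P. Shor, "Random debaters and the hardness of approximating stochastic functions," *SIAM Journal on Computing*, vol. 26, pp. 369–400, 1997.

[21] S. Aaronson, R. Impagliazzo, and D. Moshkovitz, "AM with multiple Merlins," in *Proceedings of the 29th IEEE Conference on Computational Complexity*, 2014.

[22] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, vol. 63, pp. 512–530, 2001.

[23] C. A. Tovey, "A simplified NP-complete satisfiability problem," *Discrete Applied Mathematics*, vol. 8, pp. 85–89, 1984.
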